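\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\P{\mathbb P}\def\E{\mathbb E}\def\SS{\mathbb S}
\def\d{\mathrm d}\def\e{\mathrm e}\def\LL{\Lambda}\def\L{\mathscr L}
\def\one{\mathbf 1}\def\diag{\mathrm{diag}}

\title{\bf A Short Proof of Almost Sure Asymptotic Stability for Regime-Switching Diffusions under an Averaging Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a diffusion with locally Lipschitz coefficients, switched by a finite irreducible Markov chain. Hu, Bao and Yuan showed that it tends to zero almost surely if the regimes share a positive definite, radially unbounded Lyapunov function whose growth rates have negative stationary mean. We prove this in a few lines from the ordinary It\^o formula and the law of large numbers for the chain. The proof (i) gives exponential decay of the Lyapunov function, and (ii) extends to countable positive recurrent chains when the growth rates are bounded above. For Lyapunov inequalities with an extra integrable term, we shorten the proofs of two further criteria of the same authors and give a counterexample to a third.
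\end{abstract}

\section{Introduction}

A regime-switching diffusion solves a stochastic differential equation whose coefficients are selected by a Markov chain $\LL_t$ (see e.g. \cite{MY,YZ}). It can be stable even when some regimes are unstable. The main theorem of Hu, Bao and Yuan \cite[Theorem 3.1]{HBY} makes this precise for a finite irreducible chain with stationary distribution $\mu$. If one positive definite, radially unbounded function $V$ satisfies $\L_t^{(i)}V\le\beta_iV$ in every regime $i$, and $\sum_i\mu_i\beta_i<0$, then the solution $X_t$ tends to zero almost surely.

The proofs of such criteria that we know follow two routes. The first constructs a new Lyapunov function $\xi_iV(x)^p$ with $p$ small. In \cite{HBY} the weights $\xi_i$ come from the Perron--Frobenius theorem and a spectral result of Bardet, Gu\'erin and Malrieu \cite{BGM}. The It\^o formula with jumps, semimartingale convergence and a crossing argument then finish the proof. A shorter construction, used for asymptotic stability in probability, takes the weights from a Poisson equation and then invokes a Lyapunov stability theorem (see \cite{KZY} and \cite[Theorem 3.1]{NY}). The second route expands $\log V(X_t)$ and applies the ergodic theorem to the chain (see e.g. \cite{MYY,DLM} and, recently, \cite[Theorem 10]{LCLD}). There one must first show that the solution never reaches zero. One must also control the martingale term, either by a growth assumption or by the exponential martingale inequality and the Borel--Cantelli lemma.

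In this paper we take neither a power nor a logarithm of $V$. The process
\[
\exp\Big(-\int_0^t\beta_{\LL_s}\d s\Big)V(X_t)
\]
lies below a nonnegative local martingale, so its paths are bounded. Its first factor tends to infinity, and hence $V(X_t)\to0$. There are no weights or exponents to choose, no jump terms, no singularity at the origin, and no estimate of a quadratic variation.

The ingredients are classical. Deterministic integrating factors are standard in stability theory (see \cite{Kh}). The closest argument we know is that of Li and Shao \cite[Lemma 2.2]{LS}, who use a deterministic factor in the same way for a function of both state and regime; that function still has to be constructed. Random integrating factors are the usual tool for stochastic Gronwall lemmas (see \cite{Sch} and \cite[Lemma 2.2]{HHM}), and the ergodic theorem enters as in the second route. Our contribution is the observation that these two tools alone prove the theorem. The longer methods also treat matters that we do not, such as state-dependent switching and stabilization by noise.

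Section \ref{sec2} fixes the assumptions. Section \ref{sec3} proves the main theorem (Theorem \ref{main}), and the rest of the paper concerns its variants. For a Lyapunov inequality with an extra integrable term, we show that \cite[Theorem 3.4]{HBY} is false as stated (Example \ref{counter}) and prove a substitute (Theorem \ref{pert}). Sections \ref{sec4} and \ref{sec5} deduce from it the principal eigenvalue and M-matrix criteria of \cite{HBY}. Section \ref{sec5} also extends the main theorem to countable positive recurrent chains with $\sup_i\beta_i<\infty$.

\section{Problem Setup}\label{sec2}

We work on a filtered probability space satisfying the usual conditions. With respect to its filtration, let $W_t$ be an $m$-dimensional Brownian motion and $\LL_t$ a right-continuous Markov chain, independent of $W$, on $\SS=\{1,\dots,N\}$, $1\le N\le\infty$. The chain has generator $Q=(q_{ij})$ and is irreducible and positive recurrent, with stationary distribution $\mu$. Positive recurrence is automatic for $N<\infty$. We write $\one$ for a vector of ones and put $\log0=-\infty$.

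Consider the equation in $\R^n$
\begin{equation}\label{sde}
\d X_t=b(X_t,t,\LL_t)\d t+\sigma(X_t,t,\LL_t)\d W_t,\qquad X_0=x_0,\quad\LL_0=i_0,
\end{equation}
with Borel coefficients. The generator in regime $i$ is
\[
\L_t^{(i)}V(x)=\langle\nabla V(x),b(x,t,i)\rangle+\tfrac12\mathrm{trace}\big(\sigma^T(x,t,i)\nabla^2V(x)\sigma(x,t,i)\big).
\]
We use the following assumptions.
\begin{enumerate}
\item[({\bf H1})] The coefficients $b,\sigma$ are locally Lipschitz in $x$, uniformly in $(t,i)$, and $b(0,t,i)$, $\sigma(0,t,i)$ are bounded.
\item[({\bf H2})] There are $V\in C^2(\R^n;\R_+)$ with $V(0)=0$ and $\lim_{|x|\to\infty}V(x)=\infty$, and real numbers $\beta_i$ (bounded above if $N=\infty$), such that
\begin{equation}\label{lyap}
\L_t^{(i)}V(x)\le\beta_iV(x)\qquad\text{for all }x,t,i.
\end{equation}
\item[({\bf H3})] $V(x)>0$ for $x\ne0$.
\end{enumerate}
As in \cite{HBY}, Khasminskii's non-explosion test \cite[Theorem 3.5]{Kh} gives \eqref{sde} a unique global solution under ({\bf H1}) and ({\bf H2}).

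\begin{defn}
The solution of \eqref{sde} is \emph{almost surely asymptotically stable} if $X_t\to0$ a.s.\ as $t\to\infty$, for every $(x_0,i_0)$.
\end{defn}

\begin{rem}
These are the assumptions used in \cite{HBY}. Two of them are implicit there, and the theorem is false without either.

First, $V$ is the same in all regimes. If it could depend on $i$, the theorem would cover all random switching between two Hurwitz matrices, which can be unstable \cite{BLMZ}.

Second, ({\bf H3}) is used in the last step of the appendix of \cite{HBY}. To see that it is needed, take $n=N=1$, $\sigma=0$, $b(x)=-\mathrm{sgn}(x)(|x|-1)^+$ and $V(x)=((|x|-1)^+)^4$. Then $\L V=-4V$, but $X_t\equiv1$ is a solution.
\end{rem}

The only martingale fact needed for the main theorem is the following form of Ville's maximal inequality.

\begin{lem}\label{ville}
If $M$ is a nonnegative continuous local martingale and $M_0$ is constant, then $\sup_{t\ge0}M_t<\infty$ a.s.
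\end{lem}

\begin{proof}
For $k>M_0$, let $\tau_k$ be the first time $M$ hits $k$. Stopped at $\tau_k$, $M$ is bounded and so is a martingale. Hence $k\,\P(\tau_k\le t)\le\E M_{t\wedge\tau_k}=M_0$. Let $t\to\infty$ and then $k\to\infty$.
\end{proof}

\section{Almost Sure Asymptotic Stability}\label{sec3}

The following is \cite[Theorem 3.1]{HBY}, with a rate added.

\begin{thm}\label{main}
Let $N<\infty$, let {\rm({\bf H1})} and {\rm({\bf H2})} hold, and suppose that
\begin{equation}\label{avg}
\bar\beta:=\sum_{i\in\SS}\mu_i\beta_i<0.
\end{equation}
Then, for every $(x_0,i_0)$,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac1t\log V(X_t)\le\bar\beta\qquad\text{a.s.}
\end{equation}
In particular, under {\rm({\bf H3})} the solution of \eqref{sde} is almost surely asymptotically stable.
\end{thm}

We recall the law of large numbers for Markov chains \cite[Theorem 3.8.1]{No}, valid for $N\le\infty$. It does not involve the diffusion. The appendix gives an elementary proof for $N<\infty$.

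\begin{lem}\label{lln}
For bounded $f:\SS\to\R$ and any initial state, $\frac1t\int_0^tf_{\LL_s}\d s\to\sum_i\mu_if_i$ a.s.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
Put $A_t=\int_0^t\beta_{\LL_s}\d s$. By It\^o's formula and \eqref{lyap},
\[
0\le\e^{-A_t}V(X_t)=M_t+\int_0^t\e^{-A_s}\big(\L_s^{(\LL_s)}V-\beta_{\LL_s}V\big)(X_s)\,\d s\le M_t,
\]
where
\[
M_t=V(x_0)+\int_0^t\e^{-A_s}\langle\nabla V(X_s),\sigma(X_s,s,\LL_s)\d W_s\rangle.
\]
So the continuous local martingale $M$ is nonnegative, and $C:=\sup_tM_t$ is a.s.\ finite by Lemma \ref{ville}. Thus
\begin{equation}\label{path}
V(X_t)\le C\e^{A_t},\qquad t\ge0.
\end{equation}
Since $A_t/t\to\bar\beta<0$ a.s.\ by Lemma \ref{lln}, we obtain \eqref{rate} and $V(X_t)\to0$ a.s. Under ({\bf H3}) we have $\inf_{|x|\ge\varepsilon}V(x)>0$ for each $\varepsilon>0$, because $V$ is continuous and tends to infinity. Hence $X_t\to0$ a.s.
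\end{proof}

\begin{rem}
Without ({\bf H3}), the last step shows that the distance from $X_t$ to $\{V=0\}$ tends to zero. Note also that the derivation of \eqref{path} uses neither the Markov property of $\LL$ nor its independence of $W$.
\end{rem}

Quadratic $V$ gives the case used in \cite[Corollary 3.3 and Theorem 6.1]{HBY}, now with an exponential rate.

\begin{cor}
Let $N<\infty$, let {\rm({\bf H1})} hold, and let $P$ be a symmetric positive definite matrix. Suppose that
\[
2\langle Px,b(x,t,i)\rangle+\mathrm{trace}\big(\sigma^T(x,t,i)P\sigma(x,t,i)\big)\le\beta_i\langle Px,x\rangle
\]
for all $x,t,i$, and that \eqref{avg} holds. Then $\limsup_{t\to\infty}t^{-1}\log|X_t|\le\bar\beta/2$ a.s.
\end{cor}

This rate is attained by $\d X_t=\frac12\beta_{\LL_t}X_t\d t$ with $x_0\neq0$.

\medskip

The other stability criteria in \cite{HBY} replace ({\bf H2}) by the following.
\begin{enumerate}
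\item[({\bf H2$'$})] There are $V\in C^2(\R^n;\R_+)$ with $\lim_{|x|\to\infty}V(x)=\infty$, a function $\gamma\in L^1(\R_+;\R_+)$, and real numbers $\beta_i$ bounded above, such that
\[
\L_t^{(i)}V(x)\le\gamma_t+\beta_iV(x)\qquad\text{for all }x,t,i.
\]
\end{enumerate}
The solution is again global. Indeed, let $K=\sup_i\beta_i^+$ and let $\rho_k$ be the exit time of $X$ from the ball of radius $k>|x_0|$. It\^o's formula for $\e^{-Kt}V(X_t)$ gives
\[
\P(\rho_k\le t)\inf_{|x|=k}V(x)\le\e^{Kt}\big(V(x_0)+\|\gamma\|_{L^1}\big),
\]
so $\rho_k\to\infty$ a.s.

In this setting we keep the weighted function $\xi_iV(x)$ of \cite{HBY}. The argument of Robbins and Siegmund \cite{RS} makes the crossing argument of that paper unnecessary.

\begin{thm}\label{pert}
Let $N\le\infty$ and $\sup_i(-q_{ii})<\infty$, and let {\rm({\bf H1})}, {\rm({\bf H2$'$})} and {\rm({\bf H3})} hold. Suppose that there is $\xi:\SS\to\R$ with
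\begin{equation}\label{xi}
0<\inf_i\xi_i\le\sup_i\xi_i<\infty,\qquad(Q\xi)_i+\beta_i\xi_i\le-1\quad(i\in\SS).
\end{equation}
Then the solution of \eqref{sde} is almost surely asymptotically stable.
\end{thm}

\begin{proof}
Put $c=\sup_i\xi_i$ and $U_t=\xi_{\LL_t}V(X_t)$. The process $\xi_{\LL_t}-\int_0^t(Q\xi)_{\LL_s}\d s$ is a martingale of locally finite variation, and $V(X_t)$ is continuous. The product rule therefore shows that $U_t-\int_0^tg_s\d s$ is a local martingale, where
\[
g_s=\xi_{\LL_s}\L_s^{(\LL_s)}V(X_s)+(Q\xi)_{\LL_s}V(X_s)\le c\gamma_s-V(X_s).
\]
Thus $R_t=\int_0^t(c\gamma_s-g_s)\d s$ is nondecreasing, $R_t\ge\int_0^tV(X_s)\d s$, and
\[
U_t+R_t+c\int_t^\infty\gamma_s\d s
\]
is a nonnegative local martingale. By Fatou's lemma it is a supermartingale, so by Doob's theorem it has a finite limit a.s. Hence $R_\infty<\infty$, and then $U_t$ converges as well. Its limit is zero because $\int_0^\infty U_t\d t\le cR_\infty<\infty$. So $V(X_t)\to0$, and $X_t\to0$ as before.
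\end{proof}

For $N<\infty$, \cite[Theorem 3.4]{HBY} asserts the same conclusion with \eqref{xi} replaced by \eqref{avg} and the condition that $-q_{ii}/\beta_i>1$ whenever $\beta_i>0$. The next example disproves that assertion and \cite[Corollary 3.5]{HBY}. It has no bearing on Theorem \ref{main}, where $\gamma=0$.

\begin{exa}\label{counter}
Let $n=1$, $X_0=0$, $\LL_0=1$, and
\[
\d X_t=\Big(a_{\LL_t}X_t+\frac1{1+t}\Big)\d t,\qquad a=(1,1,-4),\qquad
Q=\begin{pmatrix}-4&3&1\\3&-4&1\\1&1&-2\end{pmatrix}.
\]
Since $2x/(1+t)\le x^2+(1+t)^{-2}$, assumptions ({\bf H1}), ({\bf H2$'$}) and ({\bf H3}) hold with $V(x)=x^2$, $\gamma_t=(1+t)^{-2}$ and $\beta=(3,3,-7)$. The distribution $\mu$ is uniform, so $\bar\beta=-1/3$. Also $-q_{ii}/\beta_i=4/3$ for $i=1,2$.

The chain leaves $\{1,2\}$ at rate $1$ from either state and returns at rate $2$. So the lengths $\ell_k$ of its successive stays in $\{1,2\}$ are independent exponential variables of mean $1$, and their end times satisfy $T_k/k\to3/2$ a.s. We have $X_t\ge0$ for all $t$, and $\dot X_t\ge X_t+(1+T_k)^{-1}$ during the $k$th stay. Therefore
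\[
X_{T_k}\ge\frac{\e^{\ell_k}-1}{1+T_k}.
\]
The events $\{\e^{\ell_k}>k\}$ are independent with probabilities $1/k$, so a.s.\ infinitely many occur. Hence $\limsup_{t\to\infty}X_t\ge2/3$ a.s.
\end{exa}

\section{Almost Sure Asymptotic Stability: Reversible Chains}\label{sec4}

Let $N<\infty$ and $\mu_iq_{ij}=\mu_jq_{ji}$ for all $i,j$. Set
\[
D(f)=\frac12\sum_{i,j}\mu_iq_{ij}(f_j-f_i)^2-\sum_i\mu_i\beta_if_i^2,\qquad
\lambda_0=\min\Big\{D(f):\sum_i\mu_if_i^2=1\Big\}.
\]
We recover \cite[Theorem 4.1]{HBY}.

\begin{thm}
In this setting, let {\rm({\bf H1})}, {\rm({\bf H2$'$})} and {\rm({\bf H3})} hold, and let $\lambda_0>0$. Then the solution of \eqref{sde} is almost surely asymptotically stable.
\end{thm}

\begin{proof}
The matrix $G=Q+\diag(\beta)$ is self-adjoint on $L^2(\mu)$, and $D(f)=-\langle f,Gf\rangle_{L^2(\mu)}$. So its eigenvalues are at most $-\lambda_0$, the integral $\xi=\int_0^\infty\e^{tG}\one\,\d t$ converges, and $G\xi=-\one$. Choose $r>0$ so that $G+rI$ has nonnegative entries. Then $\e^{tG}\one\ge\e^{-rt}\one$ entrywise, so $\xi_i\ge1/r$. Theorem \ref{pert} applies.
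\end{proof}

\section{Almost Sure Asymptotic Stability: Countably Many Regimes}\label{sec5}

The Perron--Frobenius argument of \cite{HBY} is confined to finite chains. For countable chains with state-dependent rates, Nguyen and Yin \cite[Theorems 3.1 and 3.2]{NY} derive asymptotic stability in probability from a local form of \eqref{lyap} and from \eqref{avg}, for bounded $\beta$ and under further conditions. In the present setting the proof of Theorem \ref{main} carries over directly.

\begin{thm}
Theorem \ref{main} remains true for an irreducible positive recurrent chain with $N=\infty$, provided $\sup_i\beta_i<\infty$. The value $\bar\beta=-\infty$ is allowed.
\end{thm}

\begin{proof}
For bounded $\beta$ the proof is unchanged. In general, \eqref{lyap} still holds with the bounded rates $\beta_i\vee(-k)$. Their stationary means decrease to $\bar\beta$ as $k\to\infty$. Apply the bounded case for each large integer $k$.
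\end{proof}

We finish with the M-matrix criterion \cite[Theorem 5.1]{HBY}, using the weights constructed there. Assume $\sup_i(-q_{ii})<\infty$, and partition $\SS$ into nonempty sets $F_1,\dots,F_d$. Put $\beta_k^F=\sup_{i\in F_k}\beta_i$. Let $Q^F$ be the $d\times d$ matrix with zero row sums and
\[
q^F_{kl}=\sup_{i\in F_k}\sum_{j\in F_l}q_{ij}\quad(l<k),\qquad
q^F_{kl}=\inf_{i\in F_k}\sum_{j\in F_l}q_{ij}\quad(l>k).
\]
Let $G^F=Q^F+\diag(\beta^F)$, and let $H$ be the $d\times d$ matrix with ones on and above the diagonal and zeros below. A \emph{nonsingular M-matrix} is a matrix $sI-B$, where $B$ has nonnegative entries and spectral radius less than $s$.

\begin{thm}
Let {\rm({\bf H1})}, {\rm({\bf H2$'$})} and {\rm({\bf H3})} hold, and let $\sup_i(-q_{ii})<\infty$. If $-G^FH$ is a nonsingular M-matrix, then the solution of \eqref{sde} is almost surely asymptotically stable.
\end{thm}

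\begin{proof}
Write $-G^FH=sI-B$. The vector $\eta=\sum_{j\ge0}s^{-j-1}B^j\one$ has positive entries and solves $G^FH\eta=-\one$. Hence $\theta=H\eta$ satisfies $\theta_1>\dots>\theta_d>0$. Put $\xi_i=\theta_k$ for $i\in F_k$. Since $\theta_l-\theta_k$ is positive for $l<k$ and negative for $l>k$, we have for $i\in F_k$
\[
(Q\xi)_i+\beta_i\xi_i=\sum_{l\ne k}(\theta_l-\theta_k)\sum_{j\in F_l}q_{ij}+\beta_i\theta_k\le(G^F\theta)_k=-1.
\]
Theorem \ref{pert} applies.
\end{proof}

\appendix
\section{Appendix}

Here is a standard proof of Lemma \ref{lln} for $N<\infty$. Subtracting a constant, we may assume $\sum_i\mu_if_i=0$. Since $\mu$ spans the left kernel of $Q$, there is a vector $u$ with $Qu=-f$. By Dynkin's formula,
\[
Y_t=u_{\LL_t}-u_{\LL_0}+\int_0^tf_{\LL_s}\d s
\]
is a martingale, and $|Y_t-Y_s|\le L(1+|t-s|)$ for some constant $L$. Orthogonality of increments gives $\E Y_k^2\le4L^2k$ for integers $k$. Hence $\E\sum_k(Y_{k^2}/k^2)^2<\infty$, and $Y_{k^2}/k^2\to0$ a.s. For $k^2\le t\le(k+1)^2$ we have $|Y_t-Y_{k^2}|\le L(2k+2)$, so $Y_t/t\to0$ a.s. As $u$ is bounded, the lemma follows.

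\begin{thebibliography}{99}

\bibitem{BGM} J.-B. Bardet, H. Gu\'erin, F. Malrieu, Long time behavior of diffusions with Markov switching, \emph{ALEA} 7 (2010), 151--170.

\bibitem{BLMZ} M. Bena\"im, S. Le Borgne, F. Malrieu, P.-A. Zitt, On the stability of planar randomly switched systems, \emph{Ann. Appl. Probab.} 24 (2014), 292--311.

\bibitem{DLM} F. Deng, Q. Luo, X. Mao, Stochastic stabilization of hybrid differential equations, \emph{Automatica} 48 (2012), 2321--2328.

\bibitem{HBY} J. Hu, J. Bao, C. Yuan, Almost sure asymptotic stability for regime-switching diffusions, arXiv:1410.7643 (2014). Statements and numbering refer to this version.

\bibitem{HHM} A. Hudde, M. Hutzenthaler, S. Mazzonetto, A stochastic Gronwall inequality and applications to moments, strong completeness, strong local Lipschitz continuity, and perturbations, arXiv:1903.08727 (2019).

\bibitem{Kh} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

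\bibitem{KZY} R. Z. Khasminskii, C. Zhu, G. Yin, Stability of regime-switching diffusions, \emph{Stochastic Process. Appl.} 117 (2007), 1037--1051.

\bibitem{LS} J. Li, J. Shao, Algebraic stability of non-homogeneous regime-switching diffusion processes, arXiv:1509.04768 (2015).

\bibitem{LCLD} X. Liu, P. Cheng, X. Liu, F. Deng, Almost sure and moment exponential stability of regime-switching diffusions with renewal-driven impulses, arXiv:2612.09707 (2026).

\bibitem{MYY} X. Mao, G. Yin, C. Yuan, Stabilization and destabilization of hybrid systems of stochastic differential equations, \emph{Automatica} 43 (2007), 264--273.

\bibitem{MY} X. Mao, C. Yuan, \emph{Stochastic Differential Equations with Markovian Switching}, Imperial College Press, 2006.

\bibitem{NY} D. H. Nguyen, G. Yin, Stability of regime-switching diffusion systems with discrete states belonging to a countable set, arXiv:1710.02887 (2017).

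\bibitem{No} J. R. Norris, \emph{Markov Chains}, Cambridge University Press, 1997.

\bibitem{RS} H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{Sch} M. Scheutzow, A stochastic Gronwall lemma, arXiv:1304.5424 (2013).

\bibitem{YZ} G. Yin, C. Zhu, \emph{Hybrid Switching Diffusions: Properties and Applications}, Springer, 2010.

\end{thebibliography}
\end{document}
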